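\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Rect}{\mathcal{R}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Flow Matching Trajectories Have Finite Bending Energy\\ Exactly on Rectifiable Data}
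\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of flow matching (FM) trajectories usually assumes that the data lie on a manifold and deduces how the trajectories behave. We prove that the implication can be reversed. Write a trajectory as a function $x_\sigma$ of the noise level, and define its bending energy as $\int_0^\infty\sigma\|\ddot x_\sigma\|^2\,d\sigma$. For every data distribution with a finite second moment, almost surely, this energy is finite if and only if the generated sample lies in the rectifiable part of the distribution. This is the part that has a density on countably many $C^1$ submanifolds, of any dimensions. Thus the manifold hypothesis, in its measure-theoretic form, is equivalent to a straightness property of individual trajectories. No reach, smoothness, dimension or doubling condition is assumed. We also prove an exact formula for the expected energy. It is at least one quarter of the mean intrinsic dimension, with equality exactly for Gaussian data.
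\end{abstract}

\section{Introduction}

Flow matching (FM) models \cite{lipman,albergo,liu} and deterministic diffusion samplers \cite{ddim,karras} turn Gaussian noise into a sample by solving an ODE. The accuracy of a solver step depends on how much the trajectory bends, and straightness is a central design goal for these models \cite{liu,karras}. There is a simple geometric reason to expect straight trajectories near the data. Under the manifold hypothesis the data look like a plane at small scales, and for the uniform measure on a plane every trajectory is a line.

Wan, Wang, Mishne and Wang \cite{wan} asked how the geometry of the data appears in individual trajectories. Their main theorem says that almost every trajectory converges when the support has positive reach and small balls carry enough mass. Existence of the terminal map is now known for every distribution with a finite second moment \cite{cep}, so it cannot by itself reveal any geometry. Finer descriptions of the terminal stage begin by assuming a finite set or a smooth manifold. This leaves two questions. For which data do the trajectories straighten? Can a single trajectory detect whether its sample lies on a manifold?

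We answer both in terms of the \emph{bending energy}
\begin{equation}\label{eq:energy}
\En:=\int_0^\infty \sigma\,\|\ddot x_\sigma\|^2\,d\sigma ,
\end{equation}
where $\sigma$ is the noise-to-signal ratio and dots denote derivatives in $\sigma$. Let $x_*$ be the generated sample. For every data distribution $p$ with a finite second moment we prove that, almost surely,
\[
\En<\infty\quad\Longleftrightarrow\quad x_*\text{ lies in the rectifiable part of }p .
\]

\noindent\textbf{Our approach.} The acceleration of a trajectory is a nonlinear differential expression in the Gaussian smoothing of $p$. We show that it vanishes identically only for uniform measures on planes. We then compare its size with the distance from $p$ to such measures, scale by scale. There are two obstacles. A general measure can put overwhelming mass just outside a given ball, so its rescalings need not be compact. Also, the energy is observed only along trajectories, whose location is not known in advance. We overcome the first by using nearly straight trajectories to carry control of the mass from small scales to larger ones. For the second we use analyticity and a covering argument in the space of trajectories.

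\medskip
\noindent\textbf{Contributions.} Section~\ref{sec:denoiser} expresses the acceleration through the denoiser, classifies the straight flows, and gives an energy identity valid for all data. Section~\ref{sec:terminal} contains the main result, the equivalence above (Theorem~\ref{thm:main}). It holds sample by sample, so $p$ may mix atoms, manifolds of different dimensions and fractal parts. We then prove the sharp inequality $\E\En\ge\frac14\E[\text{intrinsic dimension}]$ (Theorem~\ref{thm:total}). The proofs are in the appendix. Besides textbook material, they use two published results on rectifiability, which are stated in Appendix~\ref{app:geometry}.

\section{Background and Related Work}

\noindent\textbf{Notations.} We write $B(y,r)$ for an open ball, $B_r=B(0,r)$, and $d_A(x)$ for the distance from $x$ to a set $A$. We write $\Hd^k$ for Hausdorff measure and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. A \emph{$k$-flat measure} has the form $c\,\Hd^k|_V$, where $V$ is an affine $k$-plane and $c\ge0$ is called its density. Convergence of measures is tested against continuous functions of compact support. We put $r_j=2^{-j}$. Constants may change from line to line, and $C_d,c_d$ depend only on $d$.

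\subsection{Background on Flow Matching}

Throughout, $p$ is a probability measure on $\R^d$ with a finite second moment. Let $\bm X\sim p$ and $\bm Z\sim\mathcal N(0,I)$ be independent. The FM ODE transports $\mathcal N(0,I)$ along the laws of $\alpha_t\bm X+\beta_t\bm Z$, $t\in[0,1)$. The schedules $\alpha_t,\beta_t$ are smooth and strictly monotone on $[0,1]$, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$.

Dividing the state by $\alpha_t$ and using $\sigma_t=\beta_t/\alpha_t$ as time removes the schedule \cite[Section~2.1]{wan}. Let $q_\sigma$ be the density of $\bm X_\sigma=\bm X+\sigma\bm Z$, and let $m_\sigma(x)=\E[\bm X\mid\bm X_\sigma=x]$ be the \emph{denoiser}. The ODE becomes
\begin{equation}\label{eq:ode}
\dot x_\sigma=v_\sigma(x_\sigma),\qquad v_\sigma(x):=\frac{x-m_\sigma(x)}{\sigma}=-\sigma\nabla\log q_\sigma(x).
\end{equation}
We write $\Prob$ for the law of the random trajectory, under which $x_\sigma\sim q_\sigma$ for every $\sigma>0$ \cite[Theorem~4.1]{wan}. Sampling runs from $\sigma=\infty$ down to $\sigma=0$.

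\subsection{Background on Rectifiability}

For $0\le k\le d$, a finite measure is \emph{$k$-rectifiable} if it is absolutely continuous with respect to $\Hd^k$ and is carried by countably many $k$-dimensional $C^1$ submanifolds. For $k=0$ this means that it is atomic, and for $k=d$ that it has a Lebesgue density.

Let $\Rect_k$ be a Borel set of maximal $p$-measure such that $p|_{\Rect_k}$ is $k$-rectifiable. These sets are unique up to $p$-null sets and can be taken disjoint. We call
\[
\Rect:=\Rect_0\cup\dots\cup\Rect_d
\]
the \emph{rectifiable part} of $p$, put $k(y)=k$ on $\Rect_k$, and call $p$ \emph{rectifiable} if $p(\Rect)=1$. At $p$-almost every $y\in\Rect_k$ there are a linear $k$-plane $V_y$ and a number $\Theta(y)\in(0,\infty)$ such that
\begin{equation}\label{eq:tangent}
r^{-k}p(y+r\,\cdot\,)\longrightarrow\Theta(y)\,\Hd^k|_{V_y}\qquad(r\to0);
\end{equation}
see \cite{mattila}. We write $P_y$ for the orthogonal projection onto $V_y$, and $Q_y=I-P_y$.

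We also need a weaker notion. A point $y\in\supp p$ is a \emph{$k$-flat point} if every sequence $r\to0$ has a subsequence along which $p(y+r\,\cdot\,)/p(B(y,r))$ converges to a nonzero $k$-flat measure whose plane contains $0$. At such a point
\begin{equation}\label{eq:doubling}
p(B(y,tr))/p(B(y,r))\longrightarrow t^k\qquad\text{for every }t>0 .
\end{equation}
A measure can be flat at almost every point and have no rectifiable part. Snowflake curves with slowly decreasing angles give examples \cite{att}.

\subsection{Related Work}

The closest work is \cite{wan}, from which we take the per-sample viewpoint and the central role of the denoiser. The terminal map is the heat flow map of Kim and Milman \cite{km}, which Chewi, Eichinger and Pooladian \cite{cep} construct under a second moment assumption alone. The late dynamics for finite data sets are studied in \cite{biccari}, and the singularity of the flow for manifold data in \cite{cont}. Brosse and Dalalyan \cite{brosse} expand the score and its derivatives near manifolds with corners. Near-straightness of sampling trajectories was observed experimentally in \cite{chen}, and \cite{rao} relates acceleration to the posterior mean and covariance. The score and its Jacobian are used to estimate intrinsic dimension in \cite{stanczuk,kamkari}, assuming that a data manifold exists. We know of no earlier result that derives manifold structure from the trajectories.

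Characterizations of rectifiability by square functions go back to Jones \cite{jones}. We use the necessary conditions of Tolsa \cite{tolsa} and the sufficient condition of Azzam, Tolsa and Toro \cite{att}. Square functions built from Gaussian smoothings appear in \cite{cglt,tt}. These criteria are evaluated at a fixed center and in a prescribed dimension. Their sufficiency parts assume density bounds or doubling, and \cite[Theorem~II]{att} shows that doubling cannot be omitted there. In our setting the dimension and the doubling property have to be deduced from the dynamics.

\section{Denoiser and Trajectory Bending}\label{sec:denoiser}

\subsection{Basics of the Acceleration}

We will pass to limits of rescaled measures, so we define the relevant fields for any nonzero Radon measure $\mu$, wherever the integral below converges:
\[
N_\mu(\sigma,x)=\int e^{-\|x-y\|^2/2\sigma^2}\mu(dy),\qquad \ell=\log N_\mu,\qquad v_\sigma=-\sigma\nabla\ell,\qquad m_\sigma=x+\sigma^2\nabla\ell .
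\]
The \emph{posterior} at $(\sigma,x)$ is the probability measure proportional to $e^{-\|x-y\|^2/2\sigma^2}\mu(dy)$. Its mean is $m_\sigma(x)$. The Jacobian $J_\sigma:=\nabla m_\sigma$ equals $\sigma^{-2}$ times its covariance, so $J_\sigma\succeq0$. Define $a_\sigma=\sigma(\partial_\sigma v_\sigma+(\nabla v_\sigma)v_\sigma)$. The heat equation gives $\partial_\sigma\ell=d/\sigma+\sigma(\Delta\ell+\|\nabla\ell\|^2)$, and hence
\begin{equation}\label{eq:acc}
a_\sigma=-\sigma\nabla\Big(\ell+\sigma^2\Delta\ell+\frac{\sigma^2}{2}\|\nabla\ell\|^2\Big)=-\sigma\big(\Delta m_\sigma+J_\sigma\nabla\ell\big).
\end{equation}
We write $a^\mu$ when the measure needs to be named, and omit it when $\mu=p$. Along a trajectory,
\[
a_\sigma(x_\sigma)=\sigma\ddot x_\sigma=-\frac{d}{d\sigma}m_\sigma(x_\sigma),\qquad \En=\int_0^\infty\|a_\sigma(x_\sigma)\|^2\,\frac{d\sigma}{\sigma}.
\]
An Euler (DDIM) step from $\sigma$ to $(1-h)\sigma$ has leading error $\frac12h^2\sigma\|a_\sigma(x_\sigma)\|$. Thus $\En$ adds up the squared solver errors, relative to the noise level, over all scales.

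The fields are scale invariant. If $\mu=c\,p(y+r\,\cdot\,)$, then $a^\mu_\sigma(x)=a_{r\sigma}(y+rx)$, and the same holds for $v$ and $J$. The following facts hold for all data.

\begin{proposition}\label{prop:basic}
The flow of \eqref{eq:ode} between any two positive times is a diffeomorphism of $\R^d$. Moreover:
\begin{enumerate}
\item $\E\|\dot x_\sigma\|^2\le d$. The limit $x_*=\lim_{\sigma\to0}x_\sigma$ exists almost surely, has law $p$, and satisfies $\E\|x_\sigma-x_*\|^2\le d\sigma^2$.
\item For any two trajectories, $\|x_\sigma-\tilde x_\sigma\|/\sigma$ is a nonincreasing function of $\sigma$.
\item Let $y\in\R^d$, $r>0$, $\rho\ge1$ and $0<\theta\le\frac12$. Then
\[
\Prob\big(x_*\in B(y,\rho r),\ x_s\notin B(y,2\rho r)\text{ for some }s\le\theta r\big)\le C_{d,\rho}\,\theta\,N(r,y),
\]
and $q_{\theta r}\le C_{d,\rho}(\theta r)^{-d}N(r,y)$ on $B(y,2\rho r)$.
\end{enumerate}
\end{proposition}

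\subsection{Straight Flows and the Energy Identity}

For a flat measure, $m_\sigma$ is the projection onto the plane and $\nabla\ell$ is normal to it, so $a=0$. There are no other straight flows.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $\mu\ne0$ satisfy $N_\mu(1,0)<\infty$. If $a^\mu$ vanishes on a subset of $(0,1)\times\R^d$ of positive Lebesgue measure, then $\mu$ is $k$-flat for some $k$.
\end{proposition}

The expected bending above any noise level can be computed exactly.

\begin{proposition}[Energy identity]\label{prop:identity}
For every $\sigma>0$ we have $\E\|a_\sigma(x_\sigma)\|^2\le C_d$ and
\begin{equation}\label{eq:identity}
\E\int_\sigma^\infty s\|\ddot x_s\|^2ds=\frac14\,\E\|J_\sigma(\bm X_\sigma)\|_F^2+\frac12\int_\sigma^\infty s\,\E\|\nabla^2m_s(\bm X_s)\|_F^2\,ds<\infty .
\end{equation}
\end{proposition}

In particular, finiteness of $\En$ is decided at the terminal stage. The first bound also shows that $\int_0^1\sigma^{1+\epsilon}\|\ddot x_\sigma\|^2d\sigma$ is almost surely finite for every $p$ and every $\epsilon>0$. A larger power of $\sigma$ in \eqref{eq:energy} would therefore detect nothing near $\sigma=0$.

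\section{Terminal Trajectory Analysis}\label{sec:terminal}

\subsection{Bending Energy Characterizes Rectifiability}

\begin{theorem}[Main theorem]\label{thm:main}
Let $p$ be any probability measure on $\R^d$ with a finite second moment. For almost every FM trajectory,
\[
\int_0^\infty\sigma\|\ddot x_\sigma\|^2\,d\sigma<\infty\quad\Longleftrightarrow\quad x_*\in\Rect .
\]
On this event, $J_\sigma(x_\sigma)$ converges almost surely to the tangent projection $P_{x_*}$ as $\sigma\to0$. In particular, $\Prob(\En<\infty)=p(\Rect)$, and the energy is almost surely finite if and only if $p$ is rectifiable.
\end{theorem}

Although many noise vectors may produce the same sample, finiteness of the energy almost surely depends on the sample alone. The result transfers to the original FM time, including the linear schedule $\alpha_t=t$, $\beta_t=1-t$.

\begin{corollary}\label{cor:time}
Suppose that $d\beta_t/dt\ne0$ at $t=1$, and let $z_t=\alpha_tx_{\sigma_t}$ be the trajectory in FM time. Almost surely, $\int_{1/2}^1(1-t)\|d^2z_t/dt^2\|^2dt$ is finite if and only if the generated sample lies in $\Rect$.
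\end{corollary}

\begin{example}[Finite energy]
The energy is almost surely finite for an arbitrary density on a countable union of $C^1$ manifolds. The manifolds may cross or accumulate, and the density may vanish or be unbounded. This includes the image of a Gaussian under any ReLU network, because such a network is piecewise affine.
\end{example}

\begin{example}[Infinite energy]
The energy is almost surely infinite for the natural measures on the middle-thirds Cantor set and on the four-corner Cantor set. The latter has dimension exactly one, so an integer dimension does not suffice. A regular support does not suffice either. The law of a number in $[0,1]$ with independent Bernoulli$(1/3)$ binary digits has convex support and satisfies the regularity assumption of \cite[Assumption~5.2]{wan}. It is singular and has no atoms, so almost every trajectory has infinite energy.
\end{example}

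\noindent\textbf{From trajectories to geometry.} The implication from left to right has a qualitative step and a quantitative step.

\begin{proposition}\label{prop:flat}
Almost surely on $\{\En<\infty\}$, the sample $x_*$ is a $k$-flat point for some integer $k$.
\end{proposition}

Let $\al(y,r)$ denote the normalized Wasserstein-type distance from $p$ to the $k$-flat measures in $B(y,r)$. It is defined in \eqref{eq:alpha} below.

\begin{proposition}\label{prop:square}
Fix $k\ge1$. Almost surely, if $\En<\infty$ and $x_*$ is a $k$-flat point, then $\sum_{j\ge0}\al(x_*,r_j)^2<\infty$.
\end{proposition}

The proof linearizes the equation $a=0$ at a plane, in the manner of the blow-up arguments of De Giorgi and Allard for minimal surfaces. The solutions of the linearized equation are constant changes of density and harmonic normal displacements. A growth bound then leaves only changes of density and motions of the plane. Proposition~\ref{prop:square} and \eqref{eq:doubling} are exactly the hypotheses of the rectifiability criterion in \cite{att}.

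\medskip
\noindent\textbf{From geometry to trajectories.} At a typical $y\in\Rect$, the estimates of \cite{tolsa} control $a_\sigma$ in every cone $\|x-y\|\le K\sigma$. It remains to keep the trajectory inside one such cone at all small scales.

\begin{proposition}\label{prop:cone}
Almost surely on $\{x_*\in\Rect\}$, we have $\sup_{\sigma\le1}\|\dot x_\sigma\|<\infty$.
\end{proposition}

\subsection{Total Bending and Intrinsic Dimension}

Theorem~\ref{thm:main} identifies the limit of the first term on the right of \eqref{eq:identity}.

\begin{theorem}[Gaussian data are the straightest]\label{thm:total}
If $p$ is not rectifiable, then $\E\En=\infty$. If $p$ is rectifiable, then
\[
\E\En=\frac14\int k(y)\,p(dy)+\frac12\int_0^\infty\sigma\,\E\|\nabla^2m_\sigma(\bm X_\sigma)\|_F^2\,d\sigma ,
\]
where both sides may be infinite. Hence $\E\En\ge\frac14\int k\,dp$, with equality if and only if $p$ is a possibly degenerate Gaussian.
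\end{theorem}

Each intrinsic dimension contributes exactly $1/4$, whatever the ambient dimension. The rest of the expected bending measures the nonlinearity of the denoiser.

\section{Discussion}

Theorem~\ref{thm:main} identifies the geometric condition under which FM trajectories straighten in the sense of \eqref{eq:energy}. It also limits what a change of latent space can achieve. Bi-Lipschitz embeddings preserve rectifiability and dimension. They can neither remove infinite bending nor lower the bound in Theorem~\ref{thm:total}. The memorizing flow of an empirical measure is the case $k=0$, in which the denoiser Jacobian tends to zero along almost every trajectory.

Our results concern the exact denoiser and the independent coupling of noise and data. The main theorem is asymptotic and gives no rate of divergence for unrectifiable data, although \eqref{eq:identity} holds at every positive noise level. It would be useful to have a finite-scale version in which a bound on the energy controls the number and distortion of the charts needed to cover most of the data.

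\appendix

\section{Geometric Notions and Results}\label{app:geometry}

This appendix does not involve the ODE. Fix $0\le k\le d$. The letters $L,L'$ denote $k$-flat measures.

\subsection{Flatness Coefficients}

For a ball $B$, let $F_B(\mu,\nu)$ be the supremum of $|\int\varphi\,d(\mu-\nu)|$ over $1$-Lipschitz functions $\varphi$ vanishing outside $B$. Let $G_B(\mu,\nu)$ be the same supremum over $C^2$ functions vanishing outside $B$ with $\|\nabla^2\varphi\|\le1$. If $B$ has radius $r$, then $G_B\le rF_B$. For $y\in\supp p$ and a finite measure $\mu$, put
\begin{equation}\label{eq:alpha}
\al(y,r)=\frac{\inf_LF_{B(y,r)}(p,L)}{r\,p(B(y,r))},\qquad \be_\mu(y,r)^2=\inf_V\frac1{r^{k+2}}\int_{B(y,r)}d_V(z)^2\,\mu(dz),
\end{equation}
where $V$ ranges over affine $k$-planes. Taking $L=0$ shows that $\al\le1$. At a $k$-flat point $\al(y,r)\to0$. At such a point, by \eqref{eq:doubling}, $\sum_{j\ge0}\al(y,r_j)^2$ and $\int_0^1\al(y,r)^2dr/r$ are finite together.

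\begin{theorem}[{\cite[Lemma~2.1 and Theorem~1.1]{tolsa}}]\label{thm:tolsa}
Let $0<k<d$ and let $\mu$ be a finite Borel measure on $\R^d$.
\begin{enumerate}
\item If $\Gamma$ is a $k$-dimensional Lipschitz graph, then $\int_0^\infty\big(r^{-k-1}\inf_LF_{B(y,r)}(\mu,L)\big)^2dr/r<\infty$ for $\Hd^k$-almost every $y\in\Gamma$.
\item If $\mu$ is $k$-rectifiable, then $\int_0^\infty\be_\mu(y,r)^2dr/r<\infty$ for $\mu$-almost every $y$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Theorem~I]{att}}]\label{thm:att}
Let $0<k\le d$. Let $A$ be a Borel set such that every $y\in A$ satisfies $\int_0^1\al(y,r)^2dr/r<\infty$ and $\limsup_{r\to0}p(B(y,2r))/p(B(y,r))<\infty$. Then $p|_A$ is $k$-rectifiable.
\end{theorem}

We need the second part of Theorem~\ref{thm:tolsa} in the presence of unrectifiable mass.

\begin{lemma}\label{lem:beta}
Let $k<d$. For $p$-almost every $y\in\Rect_k$, both $\sum_{j\ge0}\al(y,r_j)^2$ and $\int_0^\infty\be_p(y,r)^2dr/r$ are finite.
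\end{lemma}

\begin{proof}
If $k=0$, take $L=p(B(y,r))\delta_y$ and $V=\{y\}$. Fubini's theorem gives $\sum_j\al(y,r_j)\le2/p(\{y\})$ and $\int\be_p^2\,dr/r\le1/2$. For $k\ge1$, the claim about $\al$ follows from Theorem~\ref{thm:tolsa}(1) and \eqref{eq:tangent}.

For $\be_p$, let $\mu=p|_{\Rect_k}$. It suffices to treat a compact set $A\subset\Rect_k\cap\supp\mu$ such that $p(B(y,r))\le Cr^k$ for all $y\in A$ and $r>0$. For $z\notin A$, choose measurably a nearest point $z'\in A$, and let $\mu_z$ be the normalized restriction of $\mu$ to $B(z',d_A(z))$. The measure $\mu'=\mu+\int_{A^c}\mu_z\,p(dz)$ is finite and absolutely continuous with respect to $\mu$. It is therefore $k$-rectifiable. Since $d_V(z)^2\le8d_A(z)^2+2\int d_V^2\,d\mu_z$, for $y\in A$ we get
\[
\be_p(y,r)^2\le C\be_{\mu'}(y,3r)^2+\frac{8}{r^{k+2}}\int_{B(y,r)}d_A^2\,dp .
\]
Theorem~\ref{thm:tolsa}(2) handles the first term. The integral of the second against $p|_A(dy)\,dr/r$ is at most $C\int_{A^c}d_A(z)^2\int_{d_A(z)}^\infty r^{-3}dr\,p(dz)\le C$.
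\end{proof}

\begin{lemma}\label{lem:planes}
For all $L,L'$ we have $F_{B_1}(L,L')\le C_dG_{B_2}(L,L')$. If both planes meet $B_1$, then $F_{B_R}(L,L')\le C_dR^{k+1}G_{B_2}(L,L')$ for all $R\ge1$.
\end{lemma}

\begin{proof}
Put $R=1$ for the first claim. Among the two measures, consider those whose planes meet $B_1$, and let $L$ have the largest density. If there is none, or if this density is zero, there is nothing to prove. Otherwise normalize the density to $1$. The left side is then at most $C_dR^{k+1}$, so we may assume that $G=G_{B_2}(L,L')$ is small.

Use orthonormal coordinates $(u,z)\in\R^k\times\R^{d-k}$, centered in $B_1$, in which the plane of $L$ is $\{z=0\}$. If flat measures converge to $L$ near the center, then their planes and densities converge. So for small $G$, the measure $L'$ is the image of $c$ times Lebesgue measure under $u\mapsto(u,A_0+A_1u)$, with $|c-1|+\|A_0\|+\|A_1\|$ small. Let $\chi=\chi_1(u)\chi_2(z)$ be a fixed cutoff supported in the unit ball around the center, with $\chi_1$ radial and $\chi_2=1$ near $0$. Testing against $\chi$, $\chi z_i$ and $\chi u_lz_i$ gives $|c-1|+\|A_0\|+\|A_1\|\le C_dG$. Comparing the two parametrizations gives $F_{B_R}(L,L')\le C_dR^{k+1}G$.
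\end{proof}

\subsection{Approximation at Flat Points}

At a $k$-flat point $y$ we use the notation
\[
\nu_j=\frac{p(y+r_j\,\cdot\,)}{p(B(y,r_j))},\quad \al_j=\al(y,r_j),\quad \omega_j=2^{-j/2}+\max_{0\le i\le j}2^{-(j-i)/2}\al_i,\quad e_j=\inf_LG_{B_3}(\nu_j,L).
\]
Then $\omega_j\to0$ and
\begin{equation}\label{eq:omega}
\sum_{j=0}^n\omega_j^2\le4+4\sum_{j=0}^n\al_j^2 .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $y$ be a $k$-flat point. There are $k$-flat measures $L_j$ and a constant $C$ such that, for all large $j$,
\begin{equation}\label{eq:growth}
F_{B_R}(\nu_j,L_j)\le C\omega_jR^{k+7/4}\qquad\text{for all }R\ge1 .
\end{equation}
Consequently $a^{\nu_j}=O(\omega_j)$ on compact subsets of $(0,\infty)\times\R^d$.
\end{lemma}

\begin{proof}
By \eqref{eq:doubling} and the finiteness of $p$, we have $\nu_j(B_R)\le CR^{k+1/4}$ for all $R\ge1$ and $j\ge0$. Fix a large $j_0$. For $0\le i\le j-j_0$ choose $L^i$ with
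\[
F_{B_{2^i}}(\nu_j,L^i)\le2^i\nu_j(B_{2^i})\big(\al_{j-i}+2^{-(j-i)/2}\big)\le C\omega_j2^{i(k+7/4)} .
\]
The factor in parentheses is small when $j_0$ is large. Testing against $(2^{i-2}-\|x\|)_+$ and using \eqref{eq:doubling} shows that the plane of $L^i$ meets $B_{2^{i-2}}$. Lemma~\ref{lem:planes}, rescaled by $2^{i-1}$, now gives for $R\ge2^i$
\[
F_{B_R}(L^i,L^{i+1})\le C(R/2^i)^{k+1}F_{B_{2^i}}(L^i,L^{i+1})\le C\omega_jR^{k+1}2^{3i/4}.
\]
Put $L_j=L^0$. Summing over $i$ proves \eqref{eq:growth} for $R\le2^{j-j_0}$. The density of $L^0$ is bounded, so for larger $R$ the left side is at most $CR^{k+5/4}$. This suffices, because then $\omega_j\ge2^{-j_0/2}R^{-1/2}$.

A partition of unity on dyadic annuli turns \eqref{eq:growth} into the bound
\begin{equation}\label{eq:tempered}
\Big|\int\varphi\,d(\nu_j-L_j)\Big|\le C\omega_j\sup_x\,(1+\|x\|)^{k+3}\big(|\varphi(x)|+\|\nabla\varphi(x)\|\big).
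\end{equation}
Hence $N_{\nu_j}-N_{L_j}$ and all its derivatives are $O(\omega_j)$ locally uniformly. The functions $N_{L_j}$ are locally bounded below and have locally bounded derivatives, uniformly in large $j$. Since $a^{L_j}=0$, the last claim follows from \eqref{eq:acc}.
\end{proof}

The dynamics will control only $e_j$, which uses smooth test functions, and only up to a small multiple of $\omega_j$. The next lemma shows that this is enough.

\begin{lemma}\label{lem:absorb}
Let $k\ge1$. The following holds at $p$-almost every $k$-flat point. Suppose that for every $\eta>0$ there is a square-summable sequence $(c_j)$ with $e_j\le\eta\omega_j+c_j$ for all large $j$. Then $\sum_j\al_j^2<\infty$.
\end{lemma}

\begin{proof}
For $z\in\supp p$ define
\[
g_j(z)=\begin{cases}\al(z,r_j)&\text{if }p(B(z,2r_j))\le32^dp(B(z,r_j/8)),\\ 1&\text{otherwise.}\end{cases}
\]
Thus $\al(z,r_j)\le g_j(z)\le1$.

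\emph{Step 1: comparison with a finer scale.} We claim that for every $i\ge1$,
\begin{equation}\label{eq:interp}
\al_j\le\frac{C_d2^{-i}}{p(B(y,r_j))}\int_{B(y,2r_j)}g_{j+i}\,dp+C_{d,i}\,e_j .
\end{equation}
Work with $\nu=\nu_j$, let $g$ be $g_{j+i}$ in the rescaled coordinates, and put $s=2^{-i-3}$. Cover $B_{1+s}$ by at most $C_{d,i}$ balls $B$ of radius $s$, centered in $B_{1+s}$, whose triples have bounded overlap. Choose them so that there is a subordinate partition of unity $\psi_B$ with $\Lip\psi_B\le C_d/s$.

Let $\varphi$ be a test function for $F_{B_1}$, and let $\varphi_s$ be its mollification at scale $s$. Then $\|\nabla^2\varphi_s\|\le C_d/s$, and each $(\varphi-\varphi_s)\psi_B$ is $C_d$-Lipschitz. Hence, for any $L$,
\[
F_{B_1}(\nu,L)\le C_ds^{-1}G_{B_3}(\nu,L)+C_d\sum_BF_B(\nu,L).
\]
For any $L'$, Lemma~\ref{lem:planes} gives
\[
F_B(\nu,L)\le F_B(\nu,L')+C_ds^{-1}G_{2B}(L',L)\le C_dF_{2B}(\nu,L')+C_ds^{-1}G_{B_3}(\nu,L).
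\]
So \eqref{eq:interp} follows once we show that $\inf_{L'}F_{2B}(\nu,L')\le C_ds\int_{3B}g\,d\nu$.

If $g=1$ on $2B\cap\supp\nu$, take $L'=0$. Otherwise some $z\in2B\cap\supp\nu$ satisfies $\nu(B(z,16s))\le32^d\nu(B(z,s))$. For each $z'\in B(z,s)\cap\supp\nu$ we have $2B\subset B(z',8s)\subset B(z,16s)$. Therefore $\inf_{L'}F_{2B}(\nu,L')\le C_ds\,\nu(B(z,s))\,g(z')$. Averaging over $z'$ proves the claim.

\emph{Step 2: averages over neighbors.} Put $S_n=\sum_{j=0}^n\al_j^2$. We claim that for almost every $k$-flat point $y$ and every $i\ge1$ there is $K<\infty$ such that
\begin{equation}\label{eq:ratio}
\sum_{j=0}^n\frac1{p(B(y,2r_j))}\int_{B(y,2r_j)}g_{j+i}^2\,dp\le C_dS_n+K\qquad\text{for all }n .
\end{equation}
The constant $K$ may depend on $y$ and $i$, but $C_d$ does not.

Consider the dyadic grids translated by the vectors of $\{0,1/3\}^d$. Every ball $B(y,2r_j)$ lies in a cube of side $r_{j-4}$ from one of them. By \eqref{eq:doubling}, this cube has mass at most $C_dp(B(y,2r_j))$ for large $j$.

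For a given grid, let $\mathcal G_j$ be the $\sigma$-field generated by the cubes of side $r_j$. Fix $i_0=i_0(d)$ so that cubes of side $r_{j+i_0}$ have diameter at most $r_j/100$. On each such cube let $Y_j$ equal the supremum of $g_j^2$ over its intersection with $\supp p$. For large $j$, the $j$th term of \eqref{eq:ratio} is at most $C_d$ times the sum over the grids of $\E_p[Y_{j+i}\mid\mathcal G_{j-4}](y)$.

If $\|z-y\|\le r_j/100$, the doubling ratio in the definition of $g_j(z)$ is at most $p(B(y,3r_j))/p(B(y,r_j/9))$. This tends to $27^k<32^d$. So for large $j$ we have $g_j(z)=\al(z,r_j)\le C_d\al_{j-1}$, and thus $Y_j(y)\le C_d\al_{j-1}^2$.

Finally we use a form of L\'evy's conditional Borel--Cantelli lemma. If $0\le Y\le1$, then $\E[e^{-Y}\mid\mathcal G]\le e^{-\E[Y\mid\mathcal G]/2}$. Hence, as $j$ runs through one residue class modulo $i+i_0+4$, the exponentials of the partial sums of $\frac12\E_p[Y_{j+i}\mid\mathcal G_{j-4}]-Y_{j+i}$ form a nonnegative supermartingale. It is bounded almost everywhere. Adding the residue classes gives
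\[
\sum_{j=0}^n\E_p[Y_{j+i}\mid\mathcal G_{j-4}](y)\le2\sum_{j=0}^nY_{j+i}(y)+K\le C_dS_{n+i}+K'.
\]
Since $S_{n+i}\le S_n+i$, this proves \eqref{eq:ratio}.

\emph{Step 3: conclusion.} Square \eqref{eq:interp} and sum over $j$. By Jensen's inequality, \eqref{eq:doubling}, \eqref{eq:omega}, \eqref{eq:ratio} and the hypothesis,
\[
S_n\le\big(C_d4^{-i}+C_{d,i}\eta^2\big)S_n+K(y,i,\eta).
\]
Choose $i$ and then $\eta$ so that the coefficient is at most $1/2$. Then $S_n$ is bounded.
\end{proof}

\section{Proofs in Section~\ref{sec:denoiser}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The posterior mean of $e^{\|x-y\|^2/2\sigma^2}$ is $1/N(\sigma,x)$. Jensen's inequality gives $\|v_\sigma\|^2\le-2\log N$. The right side grows at most quadratically in $x$, locally uniformly in $\sigma$. Thus $v$ is smooth with linear growth, and its flow is a global diffeomorphism.

(1) We have $v_\sigma(\bm X_\sigma)=\E[\bm Z\mid\bm X_\sigma]$, so $\E\|\dot x_\sigma\|^2\le d$. By Minkowski's inequality, the length of the trajectory on $(0,\sigma]$ has $L^2$ norm at most $\sqrt d\,\sigma$. The limit has law $p$ because $q_\sigma\to p$.

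(2) The vector $w=(x_\sigma-\tilde x_\sigma)/\sigma$ satisfies
\begin{equation}\label{eq:difference}
\sigma\dot w=-\bar Jw,
\end{equation}
where $\bar J\succeq0$ is the average of $J_\sigma$ on the segment joining the two points.

(3) A trajectory in the event travels a length at least $\rho r$ inside $B(y,2\rho r)$ during $(0,\theta r]$. By Markov's inequality, the probability is at most
\[
\frac1{\rho r}\int_0^{\theta r}\E\big[\|\bm Z\|\,\mathbf 1\{\bm X+s\bm Z\in B(y,2\rho r)\}\big]\,ds .
\]
Put $u=\|\bm X-y\|/r$. The indicator forces $\|\bm Z\|\ge2(u-2\rho)_+$. Given $\bm X$, the expectation is therefore at most $C_de^{-(u-2\rho)_+^2}\le C_de^{4\rho^2}e^{-u^2/2}$. This proves the first bound. For $x\in B(y,2\rho r)$ we also have $e^{-\|x-\bm X\|^2/2(\theta r)^2}\le e^{-(u-2\rho)_+^2}$, which proves the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
The function $N_\mu$ is positive and real analytic on $(0,1)\times\R^d$, so $a^\mu\equiv0$ there. It factors into its restriction to the affine hull of $\supp\mu$ and a Gaussian in the normal variable. If the hull is a point, we are done. Otherwise we restrict to the hull, and so may assume that $J_\sigma$ is positive definite everywhere.

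Fix $\sigma<1$. Velocity is constant along trajectories. The flow from time $\sigma$ to time $s\in(0,\sigma]$ is therefore
\[
\Phi_s(x)=x-(\sigma-s)v_\sigma(x),\qquad\text{with}\qquad\nabla\Phi_s=\frac s\sigma I+\Big(1-\frac s\sigma\Big)J_\sigma .
\]
The density $q_s=(2\pi s^2)^{-d/2}N_\mu(s,\cdot)$ solves the continuity equation, so $q_s(\Phi_s(x))\det\nabla\Phi_s(x)=q_\sigma(x)$. Taking the gradient of the logarithm gives
\[
-\frac1s(\nabla\Phi_s)v_\sigma+\nabla\log\det\nabla\Phi_s=-\frac1\sigma v_\sigma .
\]
Multiply by $s$ and let $s\to0$. Since $J_\sigma$ is invertible, the determinant term disappears and we obtain $J_\sigma v_\sigma=0$. So $v_\sigma=0$, and every $q_\sigma$ is constant. As $q_\sigma\to\mu$ when $\sigma\to0$, the measure $\mu$ is a multiple of Lebesgue measure on the hull.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
For $n\ge1$, the tensor $\sigma^n\nabla^n\ell(\sigma,\bm X_\sigma)$ is a polynomial in conditional moments of $\bm Z$ given $\bm X_\sigma$. All its moments are therefore bounded uniformly in $\sigma$ and $p$. This gives $\E\|a_\sigma\|^2\le C_d$ and justifies the differentiations and integrations by parts below. All fields are evaluated at $\bm X_\sigma$.

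The first part of the calculation is familiar from stochastic localization \cite{eldan} and from derivatives of the mean-square error \cite{guo}. Let $\mathcal L=-\sigma\partial_\sigma+\sigma^2\Delta+2\sigma^2\nabla\ell\cdot\nabla$. Then $-\sigma\frac d{d\sigma}\E g=\E\mathcal Lg$. Both $q_\sigma$ and $m_\sigma q_\sigma$ solve $\partial_\sigma=\sigma\Delta$, so $\mathcal Lm=0$. Differentiating in $x$ and using $\sigma^2\nabla^2\ell=J-I$ gives $\mathcal LJ=2(J-J^2)$. Hence
\[
-\sigma\frac d{d\sigma}\E\|J\|_F^2=4\,\E\tr(J^2-J^3)+2\sigma^2\E\|\nabla^2m\|_F^2 .
\]
By \eqref{eq:acc}, $a=-\sigma(\Delta+\nabla\ell\cdot\nabla)m$. The integrated Bochner formula, applied to each coordinate of $m$, gives
\[
\E\|a\|^2=\sigma^2\E\|\nabla^2m\|_F^2-\sigma^2\E\tr(J\,\nabla^2\ell\,J)=\sigma^2\E\|\nabla^2m\|_F^2+\E\tr(J^2-J^3).
\]
Eliminating the trace, we find
\begin{equation}\label{eq:diffidentity}
\E\|a\|^2=\frac{\sigma^2}2\E\|\nabla^2m\|_F^2-\frac\sigma4\frac d{d\sigma}\E\|J\|_F^2 .
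\end{equation}

It remains to control large $\sigma$. The tensors $J$ and $\sigma\nabla^2m$ are the second and third conditional central moments of $-\bm Z$. By the Cauchy--Schwarz inequality, $\|J\|_F^2+\sigma^2\|\nabla^2m\|_F^2\le(\tr J)^{1/2}W$ for a random variable $W$ with $\E W^2\le C_d$. Also $\E\tr J\le\sigma^{-2}\E\|\bm X\|^2$. So both terms have expectation $O(1/\sigma)$. Integrating \eqref{eq:diffidentity} against $d\sigma/\sigma$ proves \eqref{eq:identity}.
\end{proof}

\section{Proofs in Section~\ref{sec:terminal}}

\subsection{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

Fix an integer $M$ and put $f(y)=\Prob(\En\le M\mid x_*=y)$. It suffices to prove Propositions~\ref{prop:flat} and~\ref{prop:square} at $p$-almost every point of $\{f>0\}$. For integers $l\ge2$ define
\[
b_{j,l}(y)^2=\frac1{p(B(y,lr_j))}\,\E\Big[\mathbf 1\{\En\le M,\ x_*\in B(y,lr_j)\}\int_{r_j/l}^{lr_j}\|a_s(x_s)\|^2\frac{ds}s\Big].
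\]
Covering $B(z,r)$ by balls of radius $r/2$ shows that $\int_{B(z,r)}p(B(y,r))^{-1}p(dy)\le C_d$. By Fubini's theorem, $\int\sum_jb_{j,l}^2\,dp\le C_{d,l}M$. Together with the differentiation theorem for Radon measures, this shows that almost every $y\in\{f>0\}$ has the following properties:
\begin{itemize}
\item $y\in\supp p$ is a Lebesgue point of $f$ with respect to $p$;
\item $\sum_jb_{j,l}(y)^2<\infty$ for every $l$;
\item $\liminf_{r\to0}r^{-d}p(B(y,r))>0$.
\end{itemize}
Fix such a point $y$. Constants may now depend on it.

Consider the frequency function $D(\sigma)=\sigma\partial_\sigma\log N(\sigma,y)$. It is the mean of $\|\cdot-y\|^2/\sigma^2$ under the posterior at $(\sigma,y)$. Put $\Lambda=4d+4$ and $\rho=\sqrt{2\Lambda}$, and call $j$ \emph{regular} if $D(r_j)\le\Lambda$. Let
\[
\mu_j=p(y+r_j\,\cdot\,)/N(r_j,y),\qquad\text{so that}\qquad N_{\mu_j}(1,0)=1 .
\]
For regular $j$, Chebyshev's inequality gives $\mu_j(B_\rho)\ge1/2$. Every sequence of regular indices therefore has a subsequence along which $\mu_j\to\mu\ne0$, with $N_\mu(1,0)\le1$. The normalization controls the tails, so the fields of $\mu_j$ converge to those of $\mu$ in $C^\infty_{\rm loc}((0,1)\times\R^d)$.

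\begin{lemma}\label{lem:observe}
There are $\theta\in(0,\frac12]$, $c>0$ and a square-summable sequence $b_j\ge0$ with the following properties.
\begin{enumerate}
\item For every large regular $j$ there is a set $U_j\subset B_{2\rho}$ of volume at least $c$ such that every trajectory of $\mu_j$ with $x_\theta\in U_j$ satisfies $\int_{\theta/2}^4\|a_s^{\mu_j}(x_s)\|^2ds/s\le b_j^2$.
\item Suppose that, along a sequence of regular $j\to\infty$, the measures $\mu_j$ converge and $b_j/\lambda_j\to0$ for some $\lambda_j>0$. If $a^{\mu_j}/\lambda_j$ converges locally uniformly on $(0,1)\times\R^d$, then its limit vanishes on a set of positive measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $r=r_j$ and $N=N(r,y)$. For large regular $j$, the trajectories with $\En\le M$ and $x_*\in B(y,\rho r)$ have probability at least $f(y)N/4$. By Proposition~\ref{prop:basic}(3), we can fix $\theta$ so that those among them which leave $B(y,2\rho r)$ during $(0,\theta r]$ have probability at most $f(y)N/16$.

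Fix an integer $l\ge\max(\rho,4,2/\theta)$ and put $b_j^2=16e^{l^2/2}b_{j,l}(y)^2/f(y)$. We have $p(B(y,lr))\le e^{l^2/2}N$. By Markov's inequality, those whose energy on $[\theta r/2,4r]$ exceeds $b_j^2$ have probability at most $f(y)N/16$.

The remaining trajectories have probability at least $f(y)N/8$. By the density bound in Proposition~\ref{prop:basic}(3), their positions at time $\theta r$ fill a subset of $B(y,2\rho r)$ of volume at least $cr^d$. Rescaling this set gives $U_j$.

(2) The velocity fields converge smoothly. So there is $0<\delta<\theta/2$ such that, for large $j$, the flow started in $B_{2\rho}$ at time $\theta$ stays in $B_{2\rho+1}$ and has Jacobian determinant in $[\frac12,2]$ during $[\theta-\delta,\theta]$. The space-time sets $U_j'$ swept out by $U_j$ in this interval lie in a fixed compact set $K$. They have measure at least some $c'>0$, and $\int_{U_j'}\|a^{\mu_j}\|^2\le Cb_j^2$. The limit $g$ therefore satisfies $\int_{U_j'}\|g\|^2\to0$. Hence $K\cap\{\|g\|\le\epsilon\}$ has measure at least $c'$ for every $\epsilon>0$, and so does $K\cap\{g=0\}$.
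\end{proof}

\emph{Step 1: limits are flat.} Suppose that $\mu_j\to\mu$ along regular indices. Lemma~\ref{lem:observe}(2) with $\lambda_j=1$ and Proposition~\ref{prop:rigid} show that $\mu$ is a nonzero flat measure on some $k$-plane $V$. We do not yet know that $0\in V$.

\medskip
\emph{Step 2: the convergence extends to larger noise levels.} We claim that $N_{\mu_j}(3,0)$ is bounded along this sequence. Since $U_j$ has volume at least $c$, it contains points $x^0,\dots,x^d$ spanning a simplex whose volume is bounded below. By Lemma~\ref{lem:observe}(1), the velocities of the trajectories through these points vary by $O(b_j)=o(1)$ on $[\theta,4]$. Their positions at time $4$ are therefore
\[
z^i=x^i+\frac{4-\theta}\theta\big(x^i-\operatorname{proj}_Vx^i\big)+o(1).
\]
The affine map on the right is invertible. So the $z^i$ are bounded and span a simplex containing a ball $B(z,c')$, with $c'$ independent of $j$. The velocities at time $4$ are bounded, and hence so are the denoiser values $m_4(z^i)$ of $\mu_j$.

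The function $\psi(x)=\log N_{\mu_j}(4,x)+\|x\|^2/32$ is convex, with gradient $m_4/16$. Its gradient is bounded at the vertices, so its oscillation on the simplex is bounded. If $Y$ has the posterior law at $(4,z)$, then
\[
\E e^{\langle h,Y\rangle/16}=e^{\psi(z+h)-\psi(z)}\le C\qquad\text{for }\|h\|<c' .
\]
Thus $Y$ lies in a fixed ball $B_R$ with probability at least $1/2$. It follows that $N_{\mu_j}(4,z)\le2\mu_j(B_R)\le2e^{R^2/2}$. Since $e^{-\|w\|^2/18}\le Ce^{-\|w-z\|^2/32}$ for all $w$, the claim follows.

Consequently $N_{\mu_j}\to N_\mu$ in $C^\infty_{\rm loc}((0,3)\times\R^d)$. With $\delta=d_V(0)$, this gives
\begin{equation}\label{eq:freq}
D(\sigma r_j)\longrightarrow k+\delta^2/\sigma^2\qquad\text{for }0<\sigma<3 .
\end{equation}

\emph{Step 3: all large indices are regular.} If $j$ is large and regular, then $j-1$ is regular. Otherwise, \eqref{eq:freq} along a subsequence of counterexamples would give $k+\delta^2\le\Lambda\le k+\delta^2/4$. This forces $\delta=0$ and $\Lambda=k$, which is false.

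There are also infinitely many regular indices. Indeed, $N(\sigma,y)\ge c\sigma^d$ for small $\sigma$, so $\liminf_{\sigma\to0}D(\sigma)\le d$. The posterior second moment $\sigma^2D(\sigma)$ is nondecreasing, because its derivative is a positive multiple of a variance. So $D(\sigma)\le d+1$ and $r_j\le\sigma<2r_j$ imply $D(r_j)\le\Lambda$.

These two facts show that all large $j$ are regular. Now \eqref{eq:freq} with $\sigma=2^{-i}$ gives $k+4^i\delta^2\le\Lambda$ for every $i$, so $\delta=0$ for every limit. It follows that $D(r_j)-D(r_{j+1})\to0$ and that all limit points of $D(r_j)$ are integers. Hence $D(r_j)$ converges, and $k$ is the same for all limits. Every radius is within a factor of two of some $r_j$, so $y$ is a $k$-flat point. \qed

\subsection{Proof of Proposition~\ref{prop:square}}

Let $y$ and $b_j$ be as in Section~\ref{app:flat}, with $k\ge1$. The measures $\nu_j$ and $\mu_j$ are proportional and have the same fields. By Lemma~\ref{lem:absorb}, it suffices to show that for every $\eta>0$ there is $C$ such that
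\[
e_j\le\eta\omega_j+Cb_j\qquad\text{for all large }j .
\]
Suppose that this fails for some $\eta$. Lemma~\ref{lem:growth} gives $e_j\le C\omega_j$. So along a subsequence,
\begin{equation}\label{eq:contra}
e_j>\eta\omega_j\qquad\text{and}\qquad b_j/\omega_j\to0 .
\end{equation}

\emph{Step 1: the linearized equation.} Pass to a further subsequence along which $\nu_j$, and hence $L_j$, converges. Choose coordinates $(u,z)\in\R^k\times\R^{d-k}$ in which the limit plane is $\{z=0\}$, and let $L$ be $\Hd^k$ on this plane. We may arrange that $L_j=L$, by applying rigid motions that tend to the identity and multiplying by constants bounded above and below. These changes do not affect a locally uniform limit of $a^{\nu_j}/\omega_j$.

By \eqref{eq:tempered}, a subsequence of $(\nu_j-L)/\omega_j$ converges to a tempered distribution $T$. By \eqref{eq:growth},
\begin{equation}\label{eq:Tgrowth}
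|T(\varphi)|\le CR^{k+7/4}\Lip\varphi\qquad\text{for }\varphi\in C_c^\infty(B_R),\ R\ge1 .
\end{equation}
Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Then $(\log N_{\nu_j}-\log N_L)/\omega_j$ converges in $C^\infty_{\rm loc}$ to the real analytic function $h=(T*\gamma_\sigma)/(L*\gamma_\sigma)$. Since $\sigma^2\nabla\log N_L=(0,-z)$, formula \eqref{eq:acc} gives
\[
a^{\nu_j}/\omega_j\longrightarrow-\sigma\nabla\big(h+\sigma^2\Delta h-z\cdot\nabla_zh\big).
\]
By Lemma~\ref{lem:observe}(2) and analyticity, the limit vanishes identically. So $h+\sigma^2\Delta h-z\cdot\nabla_zh=c(\sigma)$ for some function $c$. For $w=T*\gamma_\sigma$, this equation reads
\[
\sigma^2\Delta w+z\cdot\nabla_zw+(d-k+1)w=c(\sigma)\,L*\gamma_\sigma .
\]
Put $\mathcal A=z\cdot\nabla_z+(d-k+1)$. We have $(z\cdot\nabla_zT)*\gamma_\sigma=z\cdot\nabla_zw+\sigma^2\Delta_zw$, and Gaussian convolution is injective on tempered distributions. Hence
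\[
\mathcal AT+\sigma^2\Delta_uT=c(\sigma)L\qquad\text{for all }\sigma>0 .
\]

\emph{Step 2: its solutions.} Comparing two values of $\sigma$ gives $\mathcal AT=c_0L$ and $\Delta_uT=c_1L$ for constants $c_0,c_1$. The two operators commute, and $\mathcal AL=L$, $\Delta_uL=0$. Therefore $c_1=0$. The distribution $S=T-c_0L$ satisfies $\mathcal AS=\Delta_uS=0$ and a bound of the form \eqref{eq:Tgrowth}. If $k=d$, then $\mathcal A$ is the identity and $S=0$. Assume that $k<d$. The equation $\mathcal AS=0$ says that $S(z\cdot\nabla_z\varphi)=S(\varphi)$, that is,
\begin{equation}\label{eq:homog}
S\big(\varphi(u,tz)\big)=t\,S(\varphi)\qquad\text{for }t>0 .
\end{equation}

Let $\varphi$ be a test function supported in $\{s<\|z\|<2s\}$ for some $s>0$. The functions $\sum_{i=0}^{n-1}2^{-i}\varphi(u,2^iz)$ have uniformly bounded supports and Lipschitz constants, because the summands have disjoint supports. By \eqref{eq:homog}, $S$ takes the value $nS(\varphi)$ on them. So \eqref{eq:Tgrowth} forces $S(\varphi)=0$. Thus $S$ is supported on $\{z=0\}$.

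Let $\chi(z)$ be a cutoff equal to $1$ near $0$. For any test function, $S(\varphi)=t^{-1}S(\chi(z)\varphi(u,tz))$. Taylor expansion as $t\to0$ shows that $S(\chi(z)\varphi(u,0))=0$ and that
\[
S(\varphi)=S\big(\chi(z)\,z\cdot\nabla_z\varphi(u,0)\big)=\langle H,\nabla_z\varphi(\cdot,0)\rangle
\]
for an $\R^{d-k}$-valued distribution $H$ on $\R^k$. Since $\Delta_uS=0$, Weyl's lemma shows that $H$ is a harmonic function.

Apply \eqref{eq:Tgrowth} to $z_i\chi(z/R)\zeta((u-u_0)/R)$, where $\zeta$ is a radial bump function and $R=1+\|u_0\|$. The mean value property gives $\|H(u_0)\|\le C(1+\|u_0\|)^{7/4}$. By Liouville's theorem, $H$ is affine.

\medskip
\emph{Step 3: a better plane.} Let $L_j'$ be the image of $(1+c_0\omega_j)$ times Lebesgue measure under $u\mapsto(u,\omega_jH(u))$. When $k=d$ this map is the identity. The measure $L'_j$ is $k$-flat, and $(L_j'-L)/\omega_j\to T$. So $(\nu_j-L_j')/\omega_j$ tends to zero as a distribution, while $F_{B_5}(\nu_j,L_j')=O(\omega_j)$. The test functions for $G_{B_4}$ form a precompact subset of $C^1$, and hence $G_{B_4}(\nu_j,L_j')=o(\omega_j)$. Undoing the normalizations of Step 1 gives $e_j=o(\omega_j)$, which contradicts \eqref{eq:contra}. \qed

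\subsection{Proof of Proposition~\ref{prop:cone}}\label{app:cone}

Replacing $p$ by $p\otimes\delta_0$ on $\R^{d+1}$ adds to each trajectory a coordinate that is linear in $\sigma$. It changes neither the energy nor the sets $\Rect_k$. So it suffices to treat $\Rect_k$ with $k<d$.

By Egorov's theorem and Lemma~\ref{lem:beta}, almost all of $\Rect_k$ is covered by countably many compact sets $A$ on which the following hold uniformly:
\begin{itemize}
\item the convergence \eqref{eq:tangent}, with $\Theta$ bounded above and below;
\item $p(B(y,r))\le Cr^k$ for all $r>0$;
\item $\int_0^\infty\be_p(y,r)^2dr/r\le C$, and $\int_0^\delta\be_p(y,r)^2dr/r\to0$ as $\delta\to0$.
\end{itemize}
Fix such a set. For each fixed $K$, the first two properties give, uniformly for $y\in A$ and $\|x-y\|\le K\sigma$ as $\sigma\to0$,
\begin{equation}\label{eq:local}
\begin{gathered}
N(\sigma,x)=(\Theta(y)+o(1))\,(2\pi\sigma^2)^{k/2}e^{-\|Q_y(x-y)\|^2/2\sigma^2},\\
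v_\sigma(x)=Q_y(x-y)/\sigma+o(1),\qquad J_\sigma(x)=P_y+o(1).
\end{gathered}
\end{equation}
The next lemma says that relative speeds are nearly conserved inside a cone, over any number of scales.

\begin{lemma}\label{lem:relative}
Fix $K$. Let $y\in A$, and let $x,\tilde x$ be trajectories that stay within distance $K\sigma$ of $y$ for all $\sigma\in[s,\sigma_0]$. Then $\|v_\sigma(x_\sigma)-v_\sigma(\tilde x_\sigma)\|$ varies by $o(1)$ on $[s,\sigma_0]$ as $\sigma_0\to0$, uniformly in $y,s,x,\tilde x$.
\end{lemma}

\begin{proof}
Let $Y$ have the posterior law at $(2\sigma,y)$. Put $\xi=(Y-y)/2\sigma$ and $\Sigma=\Cov\xi=J_{2\sigma}(y)=P_y+o(1)$. All moments of $\xi$ are bounded. Let $Q$ be the spectral projection of $\Sigma$ onto its $d-k$ smallest eigenvalues, let $\kappa^2$ be the largest of these, and put $P=I-Q$. We first show that
\begin{equation}\label{eq:kappa}
\int_0^{\sigma_0}\kappa^2\,\frac{d\sigma}\sigma=o(1).
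\end{equation}

Take independent copies $\xi_l,\tilde\xi_l$ of $\xi$, for $1\le l\le k+1$. By the Cauchy--Binet formula, $\E\|\bigwedge_l(\xi_l-\tilde\xi_l)\|^2$ is a positive constant times the $(k+1)$st elementary symmetric function of the eigenvalues of $\Sigma$. It is therefore at least $c\kappa^2$. If all $2k+2$ points lie in $B_R$, the squared wedge product is at most $CR^{2k}$ times the sum of their squared distances to any fixed $k$-plane.

Split the expectation according to the least $i\ge0$ for which all the corresponding copies of $Y$ lie in $B(y,2^i\sigma)$. On the $i$th part, the product of the Gaussian weights is at most $Ce^{-c4^i}$. The growth bound on $p$ and the lower bound $N(2\sigma,y)\ge c\sigma^k$ then give
\[
\kappa^2\le C\sum_{i\ge0}2^{Ci}e^{-c4^i}\be_p(y,2^i\sigma)^2 .
\]
This proves \eqref{eq:kappa}.

Let a prime denote $\sigma\,d/d\sigma$. Differentiating the posterior gives
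\[
\Sigma'=-2\Sigma+\Cov\big((\xi-\E\xi)(\xi-\E\xi)^\top,\|\xi\|^2\big).
\]
So $\|\Sigma'Q\|\le C\kappa$ by the Cauchy--Schwarz inequality. Differentiating $Q^2=Q$ gives $Q'=PQ'Q+QQ'P$. Differentiating $\Sigma Q=Q\Sigma$ gives $\Sigma(PQ'Q)-(PQ'Q)\Sigma=-P\Sigma'Q$. The spectral gap of $\Sigma$ now yields $\|Q'\|\le C\kappa$.

For $\|x-y\|\le K\sigma$, the posterior at $(\sigma,x)$ has a bounded density with respect to the posterior at $(2\sigma,y)$. The matrix $\bar J$ in \eqref{eq:difference} thus satisfies $0\preceq\bar J\preceq C\Sigma$. Hence $\|Q\bar JQ\|\le C\kappa^2$ and $\|\bar JQ\|\le C\kappa$. By \eqref{eq:local}, also $P\bar JP\succeq P/2$.

Put $w=(x_\sigma-\tilde x_\sigma)/\sigma$ and $\tau=\|Pw\|$. Since $w'=-\bar Jw$ and $\|w\|\le2K$, we get
\[
(\tau^2)'\le-\tau^2+C\kappa\tau\le-\tfrac12\tau^2+C\kappa^2,\qquad\big|(\|Qw\|^2)'\big|\le C(\kappa\tau+\kappa^2).
\]
The first inequality gives $\int_s^{\sigma_0}\tau^2d\sigma/\sigma\le C$. By the second and \eqref{eq:kappa}, $\|Qw\|^2$ varies by $o(1)$. Finally, $v_\sigma(x_\sigma)-v_\sigma(\tilde x_\sigma)=Qw+o(1)$ by \eqref{eq:local}.
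\end{proof}

Let $M$ be large in terms of $d$, and then let $\sigma_0$ be small. Define two sets of trajectories:
\begin{align*}
\mathcal X&=\{d_A(x_{\sigma_0})\le M\sigma_0,\text{ and }d_A(x_s)=10Ms\text{ for some }s\in(0,\sigma_0)\},\\
\mathcal W&=\{\|\dot x_{\sigma_0}\|\ge M\}\cup\{x_*\notin A,\ d_A(x_{\sigma_0})\le21M\sigma_0\}.
\end{align*}
Since $A$ is closed, Proposition~\ref{prop:basic}(1) gives $\limsup_{\sigma_0\to0}\Prob(\mathcal W)\le d/M^2$. We will show that $\Prob(\mathcal X)\le C_d\Prob(\mathcal W)$.

By \eqref{eq:local}, whenever $\sigma\le\sigma_0$ and $d_A(x_\sigma)\le10M\sigma$, we have
\begin{equation}\label{eq:speed}
\|\dot x_\sigma\|\le d_A(x_\sigma)/\sigma+1 .
\end{equation}
For $x\in\mathcal X$, let $s=s(x)$ be the largest time below $\sigma_0$ with $d_A(x_s)=10Ms$. Let $y\in A$ be nearest to $x_s$. By \eqref{eq:speed}, $\|x_\sigma-y\|\le11M\sigma$ on $[s,\sigma_0]$. Define the tubes
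\[
\mathcal T(x)=\{\tilde x:\|\tilde x_s-x_s\|<20Ms\},\qquad\mathcal T^*(x)=\{\tilde x:\|\tilde x_s-x_s\|<60Ms\}.
\]
By Proposition~\ref{prop:basic}(2), every $\tilde x\in\mathcal T(x)$ stays within $20M\sigma$ of $x_\sigma$ for $\sigma\ge s$. By \eqref{eq:local}, $\Prob(\mathcal T^*(x))\le C_d\Theta(y)(Ms)^k$. We claim that
\begin{equation}\label{eq:tube}
\Prob(\mathcal T(x)\cap\mathcal W)\ge c_d\Theta(y)(Ms)^k .
\end{equation}

\emph{Case 1: $\|Q_y(x_s-y)\|\ge5Ms$.} The trajectories with $\tilde x_s\in B(y,Ms)$ belong to $\mathcal T(x)$ and have probability at least $c_d\Theta(y)(Ms)^k$. At time $s$ their speed relative to $x$ is at least $4M-o(1)$. By Lemma~\ref{lem:relative} with $K=31M$, it is at least $3M$ at time $\sigma_0$. Since $\|\dot x_{\sigma_0}\|\le M+1$, they all belong to $\mathcal W$.

\emph{Case 2: $\|Q_y(x_s-y)\|<5Ms$.} Put $z=y+P_y(x_s-y)$. The ball $B(z,Ms)$ lies in $B(x_s,10Ms)$, so it misses $A$. By the uniform convergence in \eqref{eq:tangent}, the trajectories ending in this ball have probability at least $c_d\Theta(y)(Ms)^k$.

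Apply Proposition~\ref{prop:basic}(3) with $\rho=1$, $r=Ms$ and $\theta=1/M$. Those among them with $\tilde x_s\notin B(z,2Ms)$ have probability at most $C_dM^{-1}\Theta(y)(Ms)^k$. For large $M$, at least half of the mass remains. The remaining trajectories lie in $\mathcal T(x)$, end outside $A$, and satisfy $d_A(\tilde x_{\sigma_0})\le21M\sigma_0$. So they lie in $\mathcal W$. This proves \eqref{eq:tube}.

\medskip
We finish with a Vitali covering argument. Identify a trajectory with its position at time $\sigma_0$, so that tubes are open subsets of $\R^d$. Cover a compact subset of $\mathcal X$ by finitely many tubes $\mathcal T(x)$. Select disjoint tubes greedily, in order of decreasing $s(x)$. Each discarded tube meets a selected tube $\mathcal T(\hat x)$ whose time is at least as large. By Proposition~\ref{prop:basic}(2), it lies in $\mathcal T^*(\hat x)$. Summing \eqref{eq:tube} over the selected tubes and using inner regularity gives $\Prob(\mathcal X)\le C_d\Prob(\mathcal W)$.

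A trajectory outside $\mathcal X$ with $x_*\in A$ and $\|x_{\sigma_0}-x_*\|\le M\sigma_0$ has speed at most $10M+1$ on $(0,\sigma_0]$, by \eqref{eq:speed}. Letting $\sigma_0\to0$, we obtain
\[
\Prob\Big(x_*\in A,\ \sup_{\sigma\le1}\|\dot x_\sigma\|=\infty\Big)\le C_d/M^2 .
\]
Since $M$ can be arbitrarily large, this probability is zero. \qed

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\En<\infty$. By Proposition~\ref{prop:flat}, $x_*$ is almost surely a $k$-flat point for some $k$. For $k\ge1$, let $A_k$ be the Borel set of points satisfying the two hypotheses of Theorem~\ref{thm:att}. That theorem gives $p(A_k\setminus\Rect_k)=0$. By Proposition~\ref{prop:square} and \eqref{eq:doubling}, almost surely $x_*\in A_k$. As $x_*\sim p$, it follows that $x_*\in\Rect_k$ almost surely.

For $k=0$, consider the points $y$ with $p(B(y,4r))<2p(B(y,r))$ for all $r<1/n$. Suppose that two of them, $y$ and $y'$, are at distance $3r$ with $0<r<1/n$. Then $B(y,4r)$ contains the disjoint balls $B(y,r)$ and $B(y',r)$, so $p(B(y',r))<p(B(y,r))$. By symmetry the reverse inequality also holds, which is impossible. Thus this set is countable for each $n$. By \eqref{eq:doubling} there are only countably many $0$-flat points, and $p$-almost all of them are atoms.

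Conversely, suppose that $y=x_*\in\Rect_k$. As in Section~\ref{app:cone}, we may assume that $k<d$. Almost surely, $y$ satisfies \eqref{eq:tangent} and so is a $k$-flat point. By Lemma~\ref{lem:beta} and \eqref{eq:omega}, almost surely $\sum_j\omega_j^2<\infty$. Proposition~\ref{prop:cone} gives a finite $K$ with $\|x_\sigma-y\|\le K\sigma$ for all $\sigma\le1$. By Lemma~\ref{lem:growth} and scale invariance,
\[
\|a_\sigma(x_\sigma)\|\le C(y,K)\,\omega_j\qquad\text{for }\sigma\in[r_{j+1},r_j]\text{ and all large }j .
\]
The energy near $\sigma=0$ is therefore finite. The rest is almost surely finite by Proposition~\ref{prop:identity}. Finally, $J_\sigma(x_\sigma)\to P_y$ by \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Near $t=1$, the quantity $\sigma_t$ is comparable to $1-t$, and $|d\sigma_t/dt|$ is bounded above and below. By the chain rule,
\[
\frac{d^2z_t}{dt^2}=\alpha_t\Big(\frac{d\sigma_t}{dt}\Big)^2\ddot x_{\sigma_t}+O\big(\|x_{\sigma_t}\|+\|\dot x_{\sigma_t}\|\big).
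\]
By Proposition~\ref{prop:basic}(1), $\int_0^1\sigma(\|x_\sigma\|^2+\|\dot x_\sigma\|^2)\,d\sigma$ is almost surely finite. So the integral in the corollary is almost surely finite exactly when $\En$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
If $p$ is not rectifiable, then $\Prob(\En=\infty)>0$ by Theorem~\ref{thm:main}. If $p$ is rectifiable, the same theorem gives $\|J_\sigma(x_\sigma)\|_F^2\to k(x_*)$ almost surely. These variables are bounded in $L^2$, so their expectations converge. Letting $\sigma\to0$ in \eqref{eq:identity} proves the formula.

Equality holds in the lower bound exactly when every $m_\sigma$ is affine. This means that every $\log q_\sigma$ is quadratic, that is, every $q_\sigma$ is Gaussian. By characteristic functions, this holds if and only if $p$ is a possibly degenerate Gaussian.
\end{proof}

\end{document}
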